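\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\bB{{\mathbb B}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cC{{\mathcal C}}
\def\cG{{\mathcal G}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cS{{\mathcal S}}
\def\Tr{{\rm Tr}}
\def\Mor{{\rm Mor}}

\title{Gamma Spaces without Coproducts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marcolli's probabilistic Gamma-spaces rest on a theorem stating that the
independent product of probabilistic pointed sets is a coproduct. We show that
this theorem is false, both in its existence and in its uniqueness part. We give
a short proof of a corrected version: for targets with positive weights,
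Marcolli's formula is the only factorized solution of the coproduct diagram,
though it need not be stochastic. The classical and quantum Gamma-spaces can
still be built from the monoidal structure, and we prove corrected descriptions
of their summing functors.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In \cite{Mar}, Marcolli brought probabilities into Segal's construction
\cite{Segal} of $\Gamma$-spaces and spectra. The category $\cS_*$ of finite
pointed sets is enlarged there to a category $\cP\cS_*$ of formal convex
combinations, with the operation
\begin{equation}\label{tensor}
\Big(\sum_a \lambda_a A_a\Big)\otimes\Big(\sum_{a'}\lambda'_{a'}A'_{a'}\Big)
=\sum_{a,a'}\lambda_a\lambda'_{a'}\,(A_a\vee A'_{a'}),
\end{equation}
which we call the independent product. The main theorem, Theorem~2.17 of
\cite{Mar}, asserts that \eqref{tensor} is a categorical coproduct and gives a
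formula for the induced morphism. The other two theorems of that paper,
Theorems~4.2 and~9.1, build on this assertion and on its quantum analog to
describe the summing functors. All statements and numbers from \cite{Mar} refer
to the arXiv version.

\smallskip

Our aim was a simpler proof of the main theorem. {\em We do not prove it at full
strength, because as stated it is false.} Two fair coins have no coproduct in
$\cP\cS_*$, whatever object and injections one proposes
(Proposition~\ref{noexist}). For the object \eqref{tensor}, uniqueness of the
induced morphism fails unless one of the factors is a zero object
(Proposition~\ref{nounique}).

\smallskip

We then prove what can be retained (Theorem~\ref{univ}). The formula of
\cite{Mar} always makes the coproduct diagram commute, provided that one allows
kernels that are not stochastic. For a target with positive weights it is the
only solution that factorizes, and an explicit condition decides whether it is a
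morphism. In \cite{Mar} the stochastic matrices and the pointed maps are handled
by separate computations. We merge them into one function, so that composing
with an injection amounts to taking a marginal, and the proof takes a few lines.

\smallskip

The $\Gamma$-spaces survive, since the Segal construction needs only a symmetric
monoidal structure. Theorems~4.2 and~9.1 of \cite{Mar} do need correction, as the
families listed there are not all of the summing functors. In
Theorems~\ref{classical} and~\ref{quantum} we describe all summing functors in
the monoidal sense, and we identify those families as full subcategories: the
action groupoids of $(\Z/2)^N$ on a cube and of $PU(2)^N$ on a product of Bloch
balls. In the quantum case we follow \cite{Mar} in admitting only isomorphisms
labeled by bijections. The natural isomorphisms used in \cite{Mar} agree with the
monoidal ones when the weights are positive. For the quantum family they have the
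same underlying channels when the density matrices are invertible. We do not
examine the results of \cite{Mar} on information loss, on geometric realizations,
or on localization.

\smallskip

The following earlier work is closest to ours.
\begin{itemize}
\item {\em Monoidal structure}: Combe, Manin and Marcolli record that $\cP\cS_*$
is monoidal, \cite[Theorem~2.2.1]{CMM}. They refer to \cite{Mar} for the proof and
repeat the coproduct assertion. We know of no earlier refutation of it.
\item {\em Summing functors}: the monoidal form of the Segal construction and
Proposition~\ref{segal} are standard, \cite{Segal}, \cite{May}, \cite{SS}. Manin
and Marcolli use this form for information networks, \cite{MM}.
\item {\em Independence}: once multiplied by the source weights, the formula of
\cite{Mar} is the conditional product of Dawid and Studen\'y \cite{DS}, see also
\cite[\S 12]{Fritz}. Universal properties restricted by an independence condition
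appear in Simpson's work \cite{Simpson}. The dual fact that products of Markov
kernels lack uniqueness is well known, \cite{CS}.
\item {\em Dimension counts}: da Silva \cite{Silva} uses the dimensions of convex
sets of morphisms to constrain coproducts in the category of quantum channels,
without distinguished states. Proposition~\ref{nounique} is an argument of this kind.
\end{itemize}

\medskip
\section{From coproducts to independent products}

\subsection{Probabilistic categories}

Let $\cC$ be a category with a zero object $\star$ and a coproduct $\vee$. An
object $A=\sum_a\lambda_aA_a$ of $\cP\cC$ is a finite family of objects $A_a$ of
$\cC$, its terms, with weights $\lambda_a\geq0$ of sum one. We call $A$
{\em positive} if no weight vanishes. Throughout, $A'=\sum_{a'}\lambda'_{a'}A'_{a'}$
and $Y=\sum_k\sigma_kY_k$ are two more objects.

\smallskip

For $Z$ in $\cC$, let $U(A,Z)$ be the set of pairs $u=(a,f)$ with $f:A_a\to Z$.
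All functions on such sets are taken to be non-negative and finitely supported.
We write
$$ \E\,h=\sum_{(a,f)}\lambda_a\,h(a,f), $$
and $\E'$ for the same operation on $U(A',Z)$.

\begin{defn}\label{kernel}
A kernel $\Phi:A\to Y$ is a family of functions $\Phi_k$ on $U(A,Y_k)$ with
$\E\,\Phi_k=\sigma_k$. Its matrix is $S_{ka}=\sum_f\Phi_k(a,f)$. A morphism of
$\cP\cC$ is a kernel whose matrix is stochastic: $\sum_kS_{ka}=1$ for all $a$.
Composition is given by
$$ (\Xi\Phi)_l(a,h)=\sum_k\sum_{gf=h}\Xi_l(k,g)\,\Phi_k(a,f). $$
\end{defn}

Thus, on input $a$, a morphism draws $(k,f)$ with probability $\Phi_k(a,f)$, and
matrices multiply under composition. This is the category of Definitions~2.8
and~2.18 of \cite{Mar}. The probabilities of equal maps are added together, as
they are in the proof of Theorem~2.17 there.

\begin{lem}\label{monoidal}
The operation \eqref{tensor} is a symmetric monoidal structure on $\cP\cC$. Its
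unit $0=1\cdot\star$ is a zero object.
\end{lem}

\proof Let $\Phi\otimes\Phi'$ draw from $\Phi$ and $\Phi'$ independently and apply
the functor $\vee$ to the two maps drawn. This respects identities and composition
because $\vee$ does. The associativity, unit and symmetry constraints are those of
$\times$ on index sets and of $\vee$ on terms, applied with probability one. They
inherit the coherence axioms, and they are natural because they are so for each
outcome of the draws. A morphism $A\to0$ must apply $A_a\to\star$ with
probability one, and a morphism $0\to A$ must apply $\star\to A_a$ with
probability $\lambda_a$.
\endproof

Tensoring an identity with the morphism out of $0$ gives natural morphisms
$$ \Psi:A\to A\otimes A',\qquad \Psi':A'\to A\otimes A'. $$
These are the injections of \cite{Mar}: on input $a$, the morphism $\Psi$ applies
$A_a\to A_a\vee A'_{a'}$ with probability $\lambda'_{a'}$. The universal property
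of $\vee$ gives
\begin{equation}\label{Uprod}
U(A\otimes A',Z)=U(A,Z)\times U(A',Z).
\end{equation}
Hence a kernel $\Xi:A\otimes A'\to Y$ consists of functions $\Xi_k(u,u')$ of two
variables, and the composition rule becomes
\begin{equation}\label{marg}
(\Xi\Psi)_k(u)=\E'\,\Xi_k(u,\cdot),\qquad (\Xi\Psi')_k(u')=\E\,\Xi_k(\cdot,u').
\end{equation}

\smallskip
\subsection{Failure of the universal property}

Theorem~2.17 of \cite{Mar} asserts that, for all morphisms $\Phi:A\to Y$ and
$\Phi':A'\to Y$ of $\cP\cS_*$, exactly one morphism $\Xi$ satisfies
\begin{equation}\label{diagram}
\Xi\Psi=\Phi,\qquad \Xi\Psi'=\Phi'.
\end{equation}
In the next two statements the injections are allowed to be arbitrary.

\begin{prop}\label{noexist}
Let $B=\frac12Z+\frac12Z$, with $Z$ any object of $\cC$, and let
$\Psi,\Psi':B\to W$ be any morphisms of $\cP\cC$. There are automorphisms
$\Phi,\Phi'$ of $B$ for which no morphism $\Xi:W\to B$ satisfies \eqref{diagram}.
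In particular, two copies of $B$ have no coproduct.
\end{prop}

\proof Index the terms of $B$ by $0,1$. Let $p_0,p_1$ and $q_0,q_1$ be the columns
of the matrices of $\Psi$ and $\Psi'$. Both $p_0+p_1$ and $q_0+q_1$ equal twice the
weight vector of $W$. So we can choose an index $w$ with $p_0(w)>0$, and then $b$
with $q_b(w)>0$. Let $\Phi$ be the identity, and let $\Phi'$ be the permutation of
the two terms that takes $b$ to $1$. The first equation in \eqref{diagram} forces
$\Xi$ to send $w$ to $0$ with probability one. The second forces it to send $w$ to
$1$ with probability one.
\endproof

This argument involves only stochastic matrices, so it does not depend on any
convention about when two random maps are equal.

\begin{prop}\label{nounique}
Let $A,A'$ be objects of $\cP\cS_*$, neither of them a zero object, and let
$Y=\frac12S^0+\frac12\star$, with $S^0$ the pointed set with two elements. For any
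morphisms $\Psi:A\to A\otimes A'$ and $\Psi':A'\to A\otimes A'$, the map
$\Xi\mapsto(\Xi\Psi,\Xi\Psi')$ is not injective on $\Mor(A\otimes A',Y)$.
\end{prop}

\proof Put $d=\#U(A,S^0)$ and $d'=\#U(A',S^0)$. The hypothesis gives $d,d'\geq2$.
A morphism $A\to Y$ amounts to its first component $t\in\R^d$, subject to
$$ t(a,f)\geq0,\qquad \sum_ft(a,f)\leq1,\qquad \E\,t=\tfrac12. $$
Spreading mass $\frac12$ evenly over the maps $f$, for each $a$, gives a solution
with all inequalities strict. So the convex set $\Mor(A,Y)$ has dimension $d-1$.
By \eqref{Uprod}, the map in the statement is an affine map from a convex set of
dimension $dd'-1$ to one of dimension $(d-1)+(d'-1)$. The first number exceeds the
second by $(d-1)(d'-1)>0$.
\endproof

Since $A\otimes0\cong A$ is a coproduct of $A$ and $0$, it follows that
\eqref{tensor} is a coproduct in $\cP\cS_*$ exactly when a factor is a zero object.

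\smallskip
\subsection{Universal property of the independent product}

From now on $\Psi,\Psi'$ are again the canonical injections. We call a kernel
$\Xi:A\otimes A'\to Y$ {\em factorized} if each component $\Xi_k$ with
$\sigma_k>0$ has the form $g(u)g'(u')$.

\begin{defn}\label{copair}
For morphisms $\Phi:A\to Y$ and $\Phi':A'\to Y$, set
$$ (\Phi\amalg\Phi')_k(u,u')=
\begin{cases}
\sigma_k^{-1}\,\Phi_k(u)\,\Phi'_k(u') & \sigma_k>0,\\
\Phi_k(u)\,e'_k(u')+e_k(u)\,\Phi'_k(u') & \sigma_k=0,
\end{cases} $$
where the $e_k(a,\cdot)$ and $e'_k(a',\cdot)$ are any finitely supported
probability distributions on the maps $A_a\to Y_k$ and $A'_{a'}\to Y_k$.
\end{defn}

This is the formula of Definition~2.16 of \cite{Mar}, where these distributions
are uniform on the given lists of maps.

\begin{thm}\label{univ}
Let $\Phi:A\to Y$ and $\Phi':A'\to Y$ be morphisms of $\cP\cC$, with matrices $S$
and $S'$.
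\begin{enumerate}
\item $\Phi\amalg\Phi'$ is a factorized kernel that satisfies \eqref{diagram}.
\item Any factorized kernel that satisfies \eqref{diagram} agrees with
$\Phi\amalg\Phi'$ at every $k$ with $\sigma_k>0$.
\item If $Y$ is positive, the unique factorized solution is a morphism if and only if
\begin{equation}\label{columns}
\sum_k\sigma_k^{-1}S_{ka}S'_{ka'}=1\quad\text{for all }a,a'.
\end{equation}
\item If $A$ and $A'$ are positive, $\Psi$ and $\Psi'$ are the only injections for
which {\rm(1)} holds for all $Y,\Phi,\Phi'$.
\end{enumerate}
\end{thm}

\proof (1) Apply $\E'$ in the variable $u'$. As $\E'\Phi'_k=\sigma_k$ and
$\E'e'_k=1$, both lines of the formula give $\Phi_k(u)$. By \eqref{marg} this is
the first equation of \eqref{diagram}, and the second is symmetric. Applying $\E$
next gives $\sigma_k$, so $\Phi\amalg\Phi'$ is a kernel. It is visibly factorized.

(2) If $\Xi_k(u,u')=g(u)g'(u')$, then \eqref{marg} gives $\Phi_k=(\E'g')\,g$ and
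$\Phi'_k=(\E g)\,g'$, hence $\sigma_k=(\E g)(\E'g')$. Therefore
$\Phi_k(u)\Phi'_k(u')=\sigma_k\,\Xi_k(u,u')$.

(3) The sums in \eqref{columns} are the column sums of the matrix of
$\Phi\amalg\Phi'$.

(4) Each component of the identity of $A\otimes A'$ is the indicator function of
one pair $(u,u')$, so the identity is factorized. By (2) it equals
$\Psi\amalg\Psi'$. If (1) holds for injections $\tilde\Psi,\tilde\Psi'$, the choice
$(\Phi,\Phi')=(\Psi,\Psi')$ thus gives $\tilde\Psi=\Psi$ and $\tilde\Psi'=\Psi'$.
\endproof

\begin{rem}{\rm
Neither change to the statement of \cite{Mar} can be undone. By
Proposition~\ref{noexist} one cannot replace ``kernel'' by ``morphism'' in (1),
and by Proposition~\ref{nounique} one cannot omit ``factorized'' in (2). These
are also the two gaps in the original proof. The column sums are never checked,
and for $\Phi=\Phi'=1_B$ they equal $2$ when $a=a'$ and $0$ otherwise. Uniqueness
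is inferred from the universal property of $\vee$, which determines a map from its
two restrictions, but not a distribution of maps from its two marginals.
}\end{rem}

\medskip
\section{Gamma spaces and independent products}

\subsection{Summing functors in a monoidal groupoid}

Let $\cG$ be a symmetric monoidal groupoid with unit $0$, replaced by a small
model where nerves are taken. Let $X$ be a pointed set with $N+1$ elements. We
identify the poset $P(X)$ of its pointed subsets with the poset of subsets $I$ of
$X\smallsetminus\{\star\}$, and we fix an order on $X\smallsetminus\{\star\}$.

\begin{defn}\label{summing}
A summing functor $\Theta$ consists of objects $\Theta(I)$ of $\cG$, with
$\Theta(\emptyset)=0$, and isomorphisms
$m_{I,J}:\Theta(I)\otimes\Theta(J)\to\Theta(I\cup J)$ for disjoint $I,J$, such that
\begin{enumerate}
\item $m_{I,\emptyset}$ and $m_{\emptyset,I}$ are the unit constraints;
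\item $m_{I,J}$ and $m_{J,I}$ differ by the symmetry;
\item $m_{I\cup J,K}(m_{I,J}\otimes1)$ and $m_{I,J\cup K}(1\otimes m_{J,K})$
differ by the associator.
\end{enumerate}
A morphism $\Theta\to\Theta'$ is a family $\eta_I:\Theta(I)\to\Theta'(I)$ in $\cG$
with $\eta_\emptyset=1$ and
\begin{equation}\label{moneta}
\eta_{I\cup J}\,m_{I,J}=m'_{I,J}\,(\eta_I\otimes\eta_J).
\end{equation}
We write $\Sigma_\cG(X)$ for the resulting groupoid.
\end{defn}

A pointed map $g:X\to X'$ acts by $(g_*\Theta)(I)=\Theta(g^{-1}I)$, and likewise on
$m$ and $\eta$. This action is strictly functorial and $\Sigma_\cG(\{\star\})$ is a
point. So the nerves of the $\Sigma_\cG(X)$ form a $\Gamma$-space.

\smallskip

For $D=(D_x)\in\cG^N$ put $\Theta_D(I)=\bigotimes_{x\in I}D_x$, and let $m_{I,J}$
reorder the factors. The axioms follow from Mac Lane's coherence theorem
\cite[Ch.~XI]{MacLane}, by which two composites of constraints that induce the same
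permutation of the factors are equal.

\begin{prop}\label{segal}
The assignment $D\mapsto\Theta_D$ is an equivalence $\cG^N\to\Sigma_\cG(X)$.
\end{prop}

\proof By \eqref{moneta} and induction, a morphism $\Theta_D\to\Theta_{D'}$
satisfies $\eta_I=\bigotimes_{x\in I}\eta_{\{x\}}$. Any tuple $(\eta_{\{x\}})$
defines a morphism by this formula, as the reorderings are natural. Finally, given
$\Theta$, put $D_x=\Theta(\{x\})$. Iterating $m$ gives isomorphisms
$\Theta_D(I)\to\Theta(I)$. By the axioms they are compatible with rebracketing and
with exchanging adjacent factors, so they satisfy \eqref{moneta}.
\endproof

\smallskip
\subsection{The case of probabilistic pointed sets}

Let $\cG_\cP$ be the groupoid of all isomorphisms of $\cP\cS_*$. Within it, the
uniqueness part of the universal property does hold for positive objects.

\begin{lem}\label{rigid}
An isomorphism $A\to Y$ consists of a weight preserving bijection $\pi$ of the
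index sets and of pointed bijections $A_a\to Y_{\pi(a)}$, each applied with
probability one. If $A,A'$ are positive, an isomorphism $\Xi:A\otimes A'\to Y$ is
determined by $\Xi\Psi$ and $\Xi\Psi'$.
\end{lem}

\proof The matrix of an isomorphism is an affine bijection of simplices, so it
induces a bijection $\pi$ of their vertices, and $\pi$ preserves weights because
$\E\,\Phi_k=\sigma_k$. Fix a map $g$ that the inverse draws with positive
probability on input $\pi(a)$. Probabilities cannot cancel, so every $f$ drawn with
positive probability on input $a$ satisfies $gf=1$ and $fg=1$. Hence there is only
one such $f$, and it is bijective. Conversely, such data are clearly invertible.

In particular $\Xi_k$ is the indicator function of one pair $(u,u')$. By
\eqref{marg} and positivity, $(\Xi\Psi)_k$ and $(\Xi\Psi')_k$ have supports $\{u\}$
and $\{u'\}$.
\endproof

A summing functor gives an ordinary functor $P(X)\to\cP\cS_*$, in which
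$I\subset I\cup J$ acts by $m_{I,J}\Psi$. This respects composition by axiom (3)
and because $0$ is initial. By axiom (2), the inclusion $J\subset I\cup J$ acts by
$m_{I,J}\Psi'$. These ordinary functors and their natural isomorphisms are what
\cite{Mar} works with.

\smallskip

For $\lambda\in[0,1]^N$, let $\Theta_\lambda$ be the summing functor $\Theta_D$ with
$$ D_x=\lambda_x\,(\{\star,x\},\star)+(1-\lambda_x)\,(\{\star,x\},x). $$
Then $\Theta_\lambda(I)$ has $2^{\#I}$ terms of cardinality $\#I+1$, with weights
$\prod_{x\in I}t_x$, where $t_x\in\{\lambda_x,1-\lambda_x\}$. This is the family in
Theorem~4.2 of \cite{Mar}.

\begin{thm}\label{classical}
The groupoid $\Sigma_{\cG_\cP}(X)$ is equivalent to $\cG_\cP^N$. Moreover:
\begin{enumerate}
\item Its full subcategory on the $\Theta_\lambda$ is the action groupoid of
$(\Z/2)^N$ acting on $[0,1]^N$ by the reflections $\lambda_x\mapsto1-\lambda_x$.
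\item For summing functors with positive values, the ordinary functor on $P(X)$
determines the $m_{I,J}$, and the morphisms are exactly the natural isomorphisms
of ordinary functors.
\end{enumerate}
\end{thm}

\proof The equivalence is Proposition~\ref{segal}, which also reduces (1) to $N=1$.
There is exactly one pointed bijection between two sets with two elements. By
Lemma~\ref{rigid}, an isomorphism $D_x\to D'_x$ is then just a weight preserving
permutation of the two indices. This proves (1).

For (2), Lemma~\ref{rigid} shows that $m_{I,J}$ is determined by $m_{I,J}\Psi$ and
$m_{I,J}\Psi'$. Since $\Psi$ and $\Psi'$ are natural, a family of isomorphisms
$\eta_I$ is natural exactly when the two sides of \eqref{moneta} agree after
composition with $\Psi$ and with $\Psi'$. By the same lemma this is equivalent to
\eqref{moneta}.
\endproof

\begin{rem}{\rm
Theorem~4.2 of \cite{Mar} states that the $\Theta_\lambda$ are all the summing
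functors. This fails for $X=\{\star,x\}$, with either definition. The value at $x$
can be any object, and an object with three terms is not isomorphic to one with two.
}\end{rem}

\medskip
\section{Gamma spaces and quantum probabilities}

\subsection{Quantum pointed sets}

We read Definition~8.2 of \cite{Mar} as follows. An object of $\cQ\cS_*$ is an
$n\times n$ density matrix $\rho$ with finite pointed sets $C_1,\dots,C_n$, its
labels. A morphism $(\rho,C)\to(\rho',C')$ is a matrix whose $(ij,ab)$ entry is a
formal complex linear combination of pairs of pointed maps
$(C_a\to C'_i,\ C_b\to C'_j)$. Summing the coefficients in each entry must give the
matrix of a channel (a completely positive trace preserving map) that takes $\rho$
to $\rho'$. Morphisms compose as matrices, and so do their underlying channels.

\smallskip

The Kronecker product of matrices, with $\vee$ applied to labels and maps, is a
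bifunctor. As in Lemma~\ref{monoidal}, the constraints of $\times$ and $\vee$ make
it a symmetric monoidal structure. Its unit $(1,\star)$ is a zero object, since
the only state preserving channels to and from $\C$ are the trace and
$1\mapsto\rho$. The channels of $\Psi$ and $\Psi'$ are $T\mapsto T\otimes\rho'$ and
$T'\mapsto\rho\otimes T'$. Proposition~8.5 of \cite{Mar} asserts that this
structure is a coproduct, and the fair coin again refutes it.

\begin{prop}\label{noquantum}
Let $B$ be the object of $\cQ\cS_*$ with $\rho={\rm diag}(\frac12,\frac12)$ and two
equal labels. Two copies of $B$ have no coproduct.
\end{prop}

\proof Suppose that $\Psi,\Psi':B\to W$ is a coproduct. We use the same letters for
morphisms and their channels. Let $e_0,e_1$ be the diagonal projections, and put
$p_a=\Psi(e_a)$ and $q_b=\Psi'(e_b)$. Then $p_0+p_1=q_0+q_1$, so
$\Tr(p_0(q_0+q_1))\geq\Tr(p_0^2)>0$, and $q_bp_0\neq0$ for some $b$. With
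$\Phi,\Phi'$ chosen as in Proposition~\ref{noexist}, we get a channel $\Xi$ with
$\Xi(p_0)=e_0$ and $\Xi(q_b)=e_1$. Its adjoint gives an operator $F=\Xi^*(e_0)$
with $0\leq F\leq1$ and $\Tr((1-F)p_0)=\Tr(q_bF)=0$. A product of two positive
semidefinite matrices vanishes if its trace does. Hence $q_bp_0=q_bFp_0=0$, a
contradiction.
\endproof

\smallskip
\subsection{Quantum summing functors}

The first assertion below is standard.

\begin{lem}\label{qrigid}
A channel that has an inverse channel is a unitary conjugation. If $\rho$ and
$\rho'$ are invertible, two unitary conjugations that agree on all $T\otimes\rho'$
and all $\rho\otimes T'$ are equal.
\end{lem}

\proof Let $K_r$ and $L_s$ be Kraus operators of the channel and of its inverse.
They are square matrices, as the channel is a linear isomorphism. The identity
$\sum_{r,s}(L_sK_rv)(L_sK_rv)^*=vv^*$ gives $L_sK_rv\in\C v$ for every vector $v$,
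so each $L_sK_r$ is a scalar. One of these is not zero. For that $s$, all the $K_r$
are multiples of $L_s^{-1}$. So the channel is $T\mapsto UTU^*$ for a single matrix
$U$, which is unitary because the trace is preserved.

If $U$ and $\tilde U$ give the two conjugations, then $\tilde U^*U$ commutes with
$(T\otimes\rho')(1\otimes\rho')^{-1}=T\otimes1$ for all $T$, and likewise with all
$1\otimes T'$. So it is a scalar.
\endproof

As in the proof of Theorem~9.1 of \cite{Mar}, we use the isomorphisms of
$\cQ\cS_*$ that, together with their inverses, involve only bijections of the
labels. They form a symmetric monoidal groupoid $\cG_\cQ$, and its summing functors
give ordinary functors $P(X)\to\cQ\cS_*$ as before. Let $\bB$ be the Bloch ball of
density matrices
$$ \begin{pmatrix}\alpha&\theta\\ \bar\theta&1-\alpha\end{pmatrix},\qquad
0\leq\alpha\leq1,\quad |\theta|^2\leq\alpha(1-\alpha). $$
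For $\rho\in\bB^N$, let $\Theta_\rho$ be the summing functor $\Theta_D$ in which
$D_x$ has density matrix $\rho_x$ and labels $(\{\star,x\},\star)$ and
$(\{\star,x\},x)$. This is the family in Theorem~9.1 of \cite{Mar}. The annuli that
appear there are always disks, since $\alpha(1-\alpha)\leq\frac14$.

\begin{thm}\label{quantum}
The groupoid $\Sigma_{\cG_\cQ}(X)$ is equivalent to $\cG_\cQ^N$. Moreover:
\begin{enumerate}
\item Its full subcategory on the $\Theta_\rho$ is the action groupoid of $PU(2)^N$
acting on $\bB^N$ by conjugation.
\item If all the $\rho_x$ are invertible and $\eta:\Theta_\rho\to\Theta_{\rho'}$ is
a natural isomorphism of ordinary functors, then there are $U_x\in U(2)$ such that
the channel of each $\eta_I$ is conjugation by $\bigotimes_{x\in I}U_x$.
\end{enumerate}
\end{thm}

\proof Proposition~\ref{segal} gives the equivalence and reduces (1) to $N=1$.
Pointed bijections between the labels of $D_x$ and $D'_x$ exist and are unique. So a
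morphism $D_x\to D'_x$ in $\cG_\cQ$ is just a channel that takes $\rho_x$ to
$\rho'_x$ and has an inverse channel. By Lemma~\ref{qrigid} these are the elements
of $PU(2)$ that take $\rho_x$ to $\rho'_x$.

For (2), naturality says that the two sides of \eqref{moneta} agree after
composition with $\Psi$ and with $\Psi'$. By Lemma~\ref{qrigid} their channels are
unitary conjugations and are equal. The claim follows by induction on $\#I$.
\endproof

\begin{rem}{\rm
Theorem~9.1 of \cite{Mar} needs both corrections. For $N=1$, an object with a
$3\times3$ density matrix gives a summing functor not isomorphic to any
$\Theta_\rho$. For $N=2$ and $\rho_x=\rho_y={\rm diag}(1,0)$, let $\eta_{\{x,y\}}$
be conjugation by ${\rm diag}(1,1,1,-1)$, with identity maps on the labels, and let
the other $\eta_I$ be identities. This conjugation fixes all $T\otimes\rho_y$ and
$\rho_x\otimes T'$, so $\eta$ is natural. The unitary is not a tensor product, so
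invertibility cannot be dropped from (2).
}\end{rem}

\end{document}
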